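# Data-Driven Shrinkage of Many Variances under Stein Loss: Dominance and the Optimal Rate Exponent

Claude

*Autonomous unpublished manuscript*

### Abstract

Consider $G$ independent scaled chi-squared sample variances with a common, fixed number $\nu$ of degrees of freedom. The true variances, raised to a fixed non-zero power $t>-\nu/2$, are to be estimated under Stein loss. Tong and Wang found the optimal amount of shrinkage toward the geometric mean, but this amount depends on the unknown variances. We ask what fraction of the risk saved by their oracle an estimator can guarantee at every configuration of the variances. We prove that a positive fraction is possible exactly when $G\ge4$. We also prove that the best fraction falls short of one by $G^{-\gamma}$, up to constants and powers of $\log G$, where $\gamma=1$ if $\nu\ge2t$ and $\gamma=\nu/(4t-\nu)$ if $\nu<2t$. The estimator attaining this rate dominates the gene-specific estimator for every $G\ge4$, with no boundedness, moment or sampling assumption on the variances. When $\nu<2t$, no data-driven choice of the Tong–Wang shrinkage parameter approaches the oracle risk uniformly.

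*Key words and phrases:* gamma scale parameter, inadmissibility, minimax regret, oracle inequality, unbiased risk estimate.

## 1. INTRODUCTION

A gene expression experiment yields thousands of sample variances, each computed from a handful of replicates. Since these are individually unreliable, it is standard practice to pool information across genes before testing (Smyth 2004, Cui, Hwang, Qiu, Blades and Churchill 2005).

Tong and Wang (2007) gave this practice a decision-theoretic basis. They shrink each estimator of $(\sigma_g^2)^t$ toward the bias-corrected geometric mean, and show that under Stein loss the optimal amount of shrinkage is always positive. The optimum depends on the unknown variances, so the improvement belongs to an oracle and does not by itself supply a dominating estimator. For large $G$ they estimate the optimum consistently, assuming that $\nu>2|t|$ and that the variances are a random sample satisfying moment conditions. That result has no rate and is not uniform in the variances. It also concerns the risk formula evaluated at the estimated parameter, rather than the risk of the resulting estimator.

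Two other lines of research are close to this problem. The first establishes exact dominance. Brown (1966) treated general location families in three or more dimensions. Berger (1980) and Das Gupta (1986) improved on the standard estimators of gamma scales under quadratic losses, and Dey, Ghosh and Srinivasan (1987) did so under Stein loss. Thus inadmissibility itself is classical, but these results do not show that the saving approaches that of an oracle.

The second line establishes asymptotic optimality. Tong, Jang and Wang (2012) studied shrinkage toward the arithmetic mean. Xie, Kou and Brown (2016) tuned shrinkage by unbiased risk estimates under squared error and moment conditions. Kwon and Zhao (2023) proved consistency of a nonparametric empirical Bayes rule for variances, and Ignatiadis and Sen (2024) obtained rates for chi-squared mixture densities and the associated $p$-values. To our knowledge, no earlier estimator is known both to dominate the gene-specific estimator and to attain the Tong–Wang oracle risk uniformly.

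We construct such an estimator. Our bound is relative: it guarantees a fraction of the oracle's saving, however small that saving is. Dominance and asymptotic optimality therefore follow from one inequality. We also show that the rate at which this fraction tends to one is optimal apart from logarithms. The exponent changes at $\nu=2t$, the boundary of the condition used by Tong and Wang.

Section 2 describes the oracle. Section 3 gives the estimator and the upper and lower bounds, and Section 4 discusses their scope. The proofs are in the appendices.

## 2. THE TONG–WANG ESTIMATOR AND ITS ORACLE

Let $Z_g=\sigma_g^2\chi^2_\nu/\nu$, $g=1,\dots,G$, be independent, with $G\ge2$. Throughout, $\nu>0$ and the non-zero power $t>-\nu/2$ are fixed and known. Put $k=\nu/2$, $h_n(t)=k^t\{\Gamma(k)/\Gamma(k+t/n)\}^n$ and $Z_{pool}=\prod_gZ_g^{1/G}$. The Tong–Wang family is
$$\{h_G(t)Z_{pool}^t\}^{\alpha}\{h_1(t)Z_g^t\}^{1-\alpha},\qquad 0\le\alpha\le1. \tag{1}$$
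The choice $\alpha=0$ gives the unbiased gene-specific estimator.

We work on the logarithmic scale, with
$$\theta_g=t\log\sigma_g^2,\qquad W_g=\log\{h_1(t)Z_g^t\}=\theta_g+\varepsilon_g .$$
Each error is distributed as $\varepsilon=t\log X+\text{const}$, where $X\sim\text{Gamma}(k,1)$ and $Ee^\varepsilon=1$. Its density has the form $f(v)\propto\exp(kv/t-\beta e^{v/t})$ with $\beta>0$. Let $\tilde\varepsilon$ have density $\tilde f(v)=e^vf(v)$, which amounts to changing the shape of $X$ to $k+t$. Both densities are log-concave. Put
$$K(c)=\log Ee^{c\varepsilon},\qquad \kappa=K'(1)-K'(0)=E\tilde\varepsilon-E\varepsilon>0.$$
A bar or the brackets $\langle\cdot\rangle$ denote an average over genes.

Any estimator can be written as $\delta_g=\exp(W_g+\psi_g)$. Its Stein loss is $\ell(\varepsilon_g+\psi_g)$, where $\ell(v)=e^v-v-1$, and its average risk is $R(\theta,\delta)=\langle E\ell(\varepsilon_g+\psi_g)\rangle$. The gene-specific estimator has constant risk $R_0=-K'(0)$. We call $S(\theta,\delta)=R_0-R(\theta,\delta)$ the *saving* of $\delta$.

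The family (1) corresponds to
$$\psi_g=-\alpha(W_g-\bar W)-\alpha GK(1/G). \tag{2}$$
Let $S_{TW}(\theta)$ be its largest saving over $\alpha\in[0,1]$. Tong and Wang's Theorem 1 shows that $S_{TW}(\theta)>0$. Define the *efficiency* of $\delta$, and the best efficiency, by
$$e(\delta)=\inf_{\theta\in\mathbb R^G}\frac{S(\theta,\delta)}{S_{TW}(\theta)},\qquad e_G=\sup_\delta e(\delta).$$
An estimator with $e(\delta)>0$ strictly dominates the gene-specific estimator.

We shall compete with a stronger oracle, which chooses both constants in $\psi_g=c-\alpha W_g$. Minimizing the risk over $c$ gives the saving
$$S_\alpha=-K(1-\alpha)-\alpha K'(0)-\log\langle e^{-\alpha(\theta_g-\bar\theta)}\rangle .$$
It is attained by $\psi_g=S_\alpha-\alpha(W_g-\xi_0)$, where $\xi_0=E\bar W$. Let $\alpha^*$ maximize $S_\alpha$ on $[0,1]$, and put $S^*(\theta)=S_{\alpha^*}$ and $d=\langle|\theta_g-\bar\theta|\rangle$. Appendix 1 establishes the following.

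**Lemma 1.** *For every $\theta$, we have $S_{TW}\le S^*\le\kappa\alpha^*$ and $d\sqrt{\alpha^*}\le2e^\kappa$.*

## 3. DATA-DRIVEN OPTIMAL SHRINKAGE

Set $s=\min\{1,\nu/(2t)\}$ if $t>0$, and $s=1$ if $t<0$. The rate exponent is
$$\gamma=\frac{s}{2-s}=\begin{cases}1,&\nu\ge2t,\\ \nu/(4t-\nu),&\nu<2t.\end{cases}$$

### 3.1 Construction of the Estimator

For a weight $\varphi(w)$ and a correction $\psi(w)$, the weighted excess risk of gene $g$ is
$$\rho(\theta_g;\varphi,\psi)=E\big[\varphi(W_g)\{\ell(\varepsilon_g+\psi(W_g))-\ell(\varepsilon_g)\}\big].$$
To estimate it, let $n=\max(0,\lceil t\rceil)$ and $V=t\log B$, where $B\sim\text{Beta}(k+t,n-t)$. Take $V=0$ if $n=t$. Define
$$DF(w)=E_V\Big[\Big\{\prod_{i=0}^{n-1}\Big(1+\frac{t}{k+i}\,\partial_w\Big)F\Big\}(w+V)\Big].$$
By the gamma integration-by-parts identity (Hudson 1978, Berger 1980), each factor raises the shape by one. Multiplication by $B$ then lowers it from $k+n$ to $k+t$. Hence $E\,DF(\theta_g+\varepsilon)=EF(\theta_g+\tilde\varepsilon)$ for smooth $F$ with bounded derivatives. It follows that
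$$\hat\rho(w;\varphi,\psi)=D\{\varphi(e^\psi-1)\}(w)-\varphi(w)\psi(w),$$
evaluated at $w=W_g$, is unbiased for $\rho(\theta_g;\varphi,\psi)$.

For $t>0$ this estimate is very noisy at small $w$. We therefore fit a sequence of lines, each using somewhat more of the lower tail than the one before. Each line is applied only where the new data were added, which keeps the tail noise away from the bulk of the genes.

Let $L=\log G$, $J=\lceil L^3\rceil$, $M=G^{1/(2-s)}L^{-p}$ and $m=\log M$. The constants $p$ and $G_0$ are sufficiently large and depend only on $(\nu,t)$. For $G\ge G_0$, gene $g$ is estimated in four steps.

*Step 1: center and scale.* Let $\xi$ be the mean of the $W_i$, $i\ne g$. With $C_1=2e^\kappa+2E|\varepsilon|$, set
$$\tau=\max\Big\{1,\ \frac{1}{C_1(G-1)}\sum_{i\ne g}|W_i-\xi|\Big\},\qquad x=\frac{w-\xi}{\tau},\qquad y=\frac x\tau .$$
We call $(\xi,\tau)$ a *frame*.

*Step 2: weights.* Define
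$$H_j=\frac1{1+G^{-3}\cosh(x/L)+e^{-2(y+j)}}\quad(0\le j<J),\qquad H_J=b=\frac1{1+G^{-3}\cosh(x/L)}.$$
Let $\varphi_0=H_0$ and $\varphi_j=H_j-H_{j-1}$. These weights are positive and sum to $b\le1$.

*Step 3: fitting.* Fix a smooth concave function $\lambda$ with $\lambda(v)=v$ for $v\le0$ and $\lambda$ constant on $[1,\infty)$. Define $T$ by
$$e^{T(\eta)}=M\int_{-\infty}^{\eta-m}e^{\lambda(v)}dv .$$
Then $T(\eta)=\eta$ for $\eta\le m$, and $e^T$ is convex. The function $T$ is concave, since the indefinite integral of a log-concave function is log-concave. Moreover $0<T'\le1$, the derivatives of $T$ are bounded uniformly in $G$, and $e^{T(\eta)}\le CM(1+|\eta|)$. Capping large corrections in this way is in the spirit of Efron and Morris (1972).

For $a=(a_0,a_1)$ put $\eta_a=(a_0-a_1x)/\tau$ and $\psi_a=T(\eta_a)$. Let $\mathcal A_0=[0,\kappa]\times[0,1]$, and let $\mathcal A$ be this rectangle widened by $L^{-3}$ on each side. Put
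$$\operatorname{pen}(a)=L^{16}\{\operatorname{dist}(a_0,[0,\kappa])^4+\operatorname{dist}(a_1,[0,1])^4\}.$$
Let $\hat a^j$ be the lexicographically first minimizer over $\mathcal A$ of
$$\frac{\tau^2}{G-1}\sum_{i\ne g}\hat\rho(W_i;H_j,\psi_a)+\operatorname{pen}(a). \tag{3}$$

*Step 4: combining.* Put $U_j(a)=\min(M,e^{ja_1})$ and $\chi_j=L^{p/2}U_j(\hat a^j)^{2-s}/(G\tau^2)$. The estimator is
$$\hat\delta_g=h_1(t)Z_g^t\exp\Big[\sum_{j=0}^J\varphi_j(W_g)\{\psi_{\hat a^j}(W_g)-\chi_j\}\Big]. \tag{4}$$
The small shifts $\chi_j$ offset the sampling error in the fitted lines.

For $4\le G<G_0$ we instead use a correction of the classical form of Stein (1956),
$$\psi_g=-\frac{\kappa(G-3)(W_g-\bar W)}{B_G+\sum_i(W_i-\bar W)^2}, \tag{5}$$
where $B_G$ is a sufficiently large constant. In both cases $\hat\delta$ is equivariant under permutations of the genes and under a common change of scale.

### 3.2 Dominance and Optimality

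Our main result is proved in Appendix 2.

**Theorem 1.** *For any fixed $\nu>0$ and non-zero $t>-\nu/2$, there are constants $c,C>0$ such that, for every $G\ge4$ and every $\theta\in\mathbb R^G$,*
$$S(\theta,\hat\delta)\ \ge\ \max\{c,\ 1-C(\log G)^CG^{-\gamma}\}\,S^*(\theta).$$

Since $0<S_{TW}\le S^*\le R_0$, we obtain the following.

**Corollary 1.** *Under Stein loss, for every $G\ge4$ and all positive $\sigma_1^2,\dots,\sigma_G^2$,*

- *(i) the risk of $\hat\delta$ is strictly smaller than that of the gene-specific estimator;*
- *(ii) it exceeds the smallest risk in the family (1) by at most $C(\log G)^CG^{-\gamma}$.*

### 3.3 Lower Bounds

The next two theorems are proved in Appendices 3 and 4. Neither assumes equivariance.

**Theorem 2.** *For any fixed $\nu>0$ and non-zero $t>-\nu/2$, we have $e_2=e_3=0$, and $e_G\le\{(G-3)/(G-1)\}^2$ for $G\ge4$.*

Write $\Delta(\delta)=\sup_\theta\{S_{TW}(\theta)-S(\theta,\delta)\}$ for the maximal regret.

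**Theorem 3.** *Suppose $0<\nu<2t$. There is a constant $c>0$ such that, for all large $G$,*

- *(i) every estimator has $\Delta(\delta)\ge cG^{-\gamma}$;*
- *(ii) every estimator of the form (1), with $\alpha\in[0,1]$ chosen from the data in any way, has $\Delta(\delta)\ge c$.*

Because $\Delta(\delta)\le\{1-e(\delta)\}R_0$, the three theorems determine the exponent in every case.

**Corollary 2.** *For any fixed $\nu>0$ and non-zero $t>-\nu/2$, we have $e_G>0$ if and only if $G\ge4$. There are constants $c,C>0$ such that, for all $G\ge4$,*
$$cG^{-\gamma}\le1-e_G\le C(\log G)^CG^{-\gamma}.$$

For the variances themselves ($t=1$), the exponent is $1/3$ when $\nu=1$ and $1$ when $\nu\ge2$. For their reciprocals ($t=-1$), it is $1$ for every $\nu>2$.

## 4. DISCUSSION

The saving identified by Tong and Wang can be realized almost in full when $G$ is large, without ever doing worse than the gene-specific estimator. Their restriction on $\nu$ reflects a real feature of the problem. When $\nu<2t$, a few very small variances can hide in the lower tail of the sampling distribution. The rate then slows, and one must leave the family (1) to approach its oracle uniformly.

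Our results concern Stein loss, independent sample variances and a common fixed $\nu$. We have not determined the exact power of $\log G$. The tuning constants were chosen for the proof, and $G_0$ may be very large. We report no simulations and make no claim about the size of the saving at practical values of $G$.

## APPENDIX 1: THE PROOF OF LEMMA 1

Let $A(\alpha)=\langle e^{-\alpha(\theta_g-\bar\theta)}\rangle$. This function is convex with $A'(0)=0$, so it is nondecreasing on $[0,1]$. Put $\alpha'=\alpha(1-1/G)$. Under (2),
$$\varepsilon_g+\psi_g=(1-\alpha')\varepsilon_g-\alpha(\theta_g-\bar\theta)+\frac\alpha G\sum_{i\ne g}\varepsilon_i+\text{const}.$$
By Jensen's inequality, replacing the sum by its mean does not increase the risk. Minimizing over the constant then shows that the risk is at least
$$\log A(\alpha)+K(1-\alpha')-(1-\alpha')K'(0)\ \ge\ R_0-S_{\alpha'}.$$
Hence $S_{TW}\le S^*$.

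Since $K$ is convex and $K(1)=0$, we have $S_\alpha\le\kappa\alpha-\log A(\alpha)$. Thus $S^*\le\kappa\alpha^*$. Since $S^*\ge0$, also $A(\alpha^*)-1\le e^{\kappa\alpha^*}-1\le\alpha^*e^\kappa$.

On the other hand, $\ell(v)\ge\ell(-|v|)\ge v^2/(2+|v|)$. Jensen's inequality therefore gives
$$A(\alpha)-1\ge\ell(-\alpha d)\ge\frac{\alpha^2d^2}{2+\alpha d}.$$
So $z=d\sqrt{\alpha^*}$ satisfies $z^2\le e^\kappa(2+z)$, which forces $z\le2e^\kappa$. ∎

## APPENDIX 2: THE PROOF OF THEOREM 1

The constants $c,C$ depend only on $(\nu,t)$. We write $A\lesssim B$ for $A\le L^CB$, where $C$ **does not depend on $p$**. The symbol "neg" denotes a quantity that is $O(G^{-N})$ for every $N$, uniformly in $\theta$. We choose $p$ first and $G_0$ afterwards, and assume $G\ge G_0$ until the last step. Put
$$u_a=e^{\psi_a},\qquad E_gF=EF(\theta_g+\varepsilon),\qquad \tilde E_gF=EF(\theta_g+\tilde\varepsilon).$$

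Let $(\hat\xi,\hat\tau)$ be the frame computed from all $G$ genes, and let $(\xi_0,\tau_0)$ be its expectation. We describe a frame by
$$\zeta=\big((\xi-\xi_0)/\tau_0,\ \tau/\tau_0-1\big).$$
The full-sample frame has coordinates $\hat\zeta$, so $E\hat\zeta=0$. The frame without gene $g$ has coordinates $\zeta_{-g}$. Unless stated otherwise, $a\in\mathcal A$ and $|\zeta|\le G^{-1/3}$.

Put $x_g=(\theta_g-\xi_0)/\tau_0$. The mean absolute deviation of the $W_g$ differs from $d$ by at most $2\langle|\varepsilon_g|\rangle$. Hence
$$\tau_0\le C(1+d),\qquad\langle|x_g|\rangle\le C. \tag{6}$$

Let $\Lambda(v)=P(\varepsilon\le v)-P(\tilde\varepsilon\le v)$. Then $\Lambda\ge0$ and $\int\Lambda=\kappa$. By log-concavity, $P(\varepsilon\le v)\le Cf(v)$ for $v\le0$ and $P(\tilde\varepsilon>v)\le C\tilde f(v)$ for $v\ge0$. Thus $\Lambda\le C(f+\tilde f)$. Integration by parts gives
$$\rho(\theta_g;\varphi,\psi)=\tilde E_g\{\varphi\ell(\psi)\}+\int(\varphi\psi)'(\theta_g+v)\Lambda(v)\,dv. \tag{7}$$

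We use two elementary facts repeatedly.

- **(F1)** For $|x|\ge L^3$, we have $(1+|x|)^Cb\,(1+u_a)\le e^{-|x|/(2L)}$. So powers of $x$ multiplying a weight cost only powers of $L$ and a neg term.
- **(F2)** Move $a$ by at most $L^{-4}$, and move $\zeta$ within its range. Then $U_j(a)$ changes by a bounded factor. On $|x|\le2L^3$, so do $u_a$, $H_j$ and $\varphi_j$.

**Lemma 2.** *Let $\varphi$ be one of the $H_j$ or $\varphi_j$, and let $\partial$ be a derivative in $(a,\zeta)$ of order $0$ to $4$.*

- *(i) Both $|\partial\{\tau^2\rho(\theta_g;\varphi,\psi_a)\}|$ and $\tau_0^2|\partial\rho(\theta_g;\varphi,\psi_a)|$ are $\lesssim E_g\varphi+\tilde E_g\{\varphi(1+u_a)\}+\mathrm{neg}$.*
- *(ii) In any frame with $\tau\ge1$, and for $0\le\chi\le\tau^{-2}$,*
$$|\rho(\theta_g;\varphi,\psi_a-\chi)|\le\frac{G^2}{\tau^2+(\theta_g-\xi)^2}.$$
*The numerator may be replaced by* neg *if $|\theta_g-\xi|\ge2L^3\tau$.*

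[*Proof*] For $j\ge1$, $\varphi_j$ is a constant multiple of $H_jH_{j-1}e^{-2(y+j)}$. Hence the derivatives of any weight $\varphi$ in $(x,\zeta)$ are at most $C(1+|x|)^C\varphi$ in absolute value.

Write $T(\eta)=\eta T_1(\eta)$ and $\ell(T(\eta))=\eta^2T_2(\eta)$. By Taylor's integral formula, $T_1$ and its derivatives are bounded, while $T_2$ and its derivatives are bounded by $C(1+e^T)$. Since $\tau\eta_a=a_0-a_1x$ and $\partial_w=\tau^{-1}\partial_x$, we obtain for $0\le i\le n$
$$\begin{aligned}|\partial\,\partial_w^i\{\tau^2\varphi\ell(\psi_a)\}|&\le C(1+|x|)^C\varphi\,(1+u_a),\\ |\partial\,\partial_w^{i+1}\{\tau^2\varphi\psi_a\}|&\le C(1+|x|)^C\varphi .\end{aligned} \tag{8}$$
Part (i) follows from (7), (8) and (F1).

For (ii), note the identity
$$\rho(\theta_g;\varphi,\psi_a-\chi)=\rho(\theta_g;\varphi,\psi_a)-(1-e^{-\chi})\tilde E_g(\varphi u_a)+\chi E_g\varphi. \tag{9}$$
Without the derivative $\partial$, (8) holds in every frame. Hence
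$$\tau^2|\rho(\theta_g;\varphi,\psi_a-\chi)|\le C(E_g+\tilde E_g)\{(1+|x|)^C\varphi(1+u_a)\}.$$
The integrand is $\lesssim M\le G$, which proves the claim when $z=|\theta_g-\xi|/\tau$ is less than $2L^3$. For larger $z$, split according to whether the error exceeds $z/2$ in absolute value. By (F1) the bound becomes $Ce^{-z/(4L)}+G^2e^{-cz}$, which is $\mathrm{neg}/(1+z^2)$. ∎

Put $h=H_j(1+u_a)$ and $A_j(a)=1+\langle\tilde E_gh\rangle$, the latter evaluated at $\zeta=0$.

**Lemma 3.** *With $\partial$ as in Lemma 2 and $U=U_j(a)$,*

- *(i) the function $N(w)=\partial\{\tau^2\hat\rho(w;H_j,\psi_a)\}$ satisfies $\sup|N|\lesssim U$ and $\langle E_gN^2\rangle\lesssim U^{2-s}A_j(a)$;*
- *(ii) $\langle E_g\varphi_j+\tilde E_g\varphi_j\rangle\lesssim U^{-s}A_j(a)$.*

[*Proof*] Recall that $-L^{-3}\le a_1\le1+L^{-3}$, so $U\ge c$. On $|x|\le L^3$ we have
$$c\min(M,e^{-a_1y})\le u_a\lesssim\min(M,e^{-a_1y}),\qquad H_j\le C\min\{1,e^{2(y+j)}\}.$$
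For $j\ge1$ we also have $\varphi_j\le CH_je^{-2(y+j)_+}$, while $U_0=1$. Treating $y\le-j$ and $y>-j$ separately, and using (F1) for $|x|>L^3$, we get
$$h\lesssim U,\qquad U\varphi_j\le Ch+\mathrm{neg}. \tag{10}$$

We claim that, both for $V'=V$ (independent of the data) and for $V'=0$,
$$\langle E\,h(W_g+V')^s\rangle\lesssim A_j(a). \tag{11}$$

Suppose $t<0$, so that $s=1$. For $V'=V$, the sum $\varepsilon+V$ has the law of $\tilde\varepsilon$. For $V'=0$, use $f(v)=e^{-v}\tilde f(v)$ and $P(\varepsilon<-2|t|\log L)=\mathrm{neg}$.

Suppose $t>0$. The beta–gamma factorization shows that $\varepsilon+V'$ is distributed as $\tilde\varepsilon-Y$, where
$$Y=-t\log B'-V'\ge0,\qquad B'\sim\text{Beta}(k,t),$$
and $Y$ is independent of $\tilde\varepsilon$. The variables $-t\log B'$ and $-V'$ have exponential tail bounds with rates $k/t$ and $k/t+1$. Hence $P(Y>v)\le Ce^{-sv}$. The definitions also give $h(w-v)\le e^{(1+3/L)v}h(w)$ for $v\ge0$. Now
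$$E\{e^{s(1+3/L)Y};\ Y\le10L/s\}\le CL,\qquad P(Y>10L/s)\le CG^{-10}.$$
Since $h\lesssim G$ and $h^s\le1+h$, (11) follows.

Finally, $\hat\rho=D\{H_j\ell(\psi_a)\}+(D-1)(H_j\psi_a)$. The second term is bounded using only derivatives of $H_j\psi_a$ of positive order. So (8) gives $|N(w)|\lesssim1+E_Vh(w+V)$. Part (i) follows from $h^2\lesssim U^{2-s}h^s$ and (11). Part (ii) follows from (11) and $\varphi_j\le\varphi_j^s\le CU^{-s}h^s+\mathrm{neg}$. ∎

The population version of (3) is
$$Q_j(a,\zeta)=\tau^2\langle\rho(\theta_g;H_j,\psi_a)\rangle+\operatorname{pen}(a).$$
It is convex in $a$, because $e^T$ and $-T$ are convex. Write $Q_j(a)=Q_j(a,0)$, and let $a^j$ minimize it over $\mathcal A$. In the next two lemmas the frame is $(\xi_0,\tau_0)$.

**Lemma 4.**

- *(i) $A_j(a)\le C\{1+Q_j(a)-Q_j(a^j)\}$, and $a^j$ lies within $CL^{-4}$ of $\mathcal A_0$.*
- *(ii) For some $C\ge4$, the ball $\mathcal B_j$ of radius $L^{-C}$ about $a^j$ lies in the interior of $\mathcal A$, and the smallest eigenvalue of $\nabla^2Q_j$ on $\mathcal B_j$ is $\gtrsim1$. Outside $\mathcal B_j$, we have $Q_j(a)-Q_j(a^j)\gtrsim1$.*

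[*Proof*] We have $\tau_0^2|(H_j\psi_a)'|\le C(1+|x|)$. So (6) and (7) give
$$\tau_0^2\langle\tilde E_g\{H_j\ell(\psi_a)\}\rangle+\operatorname{pen}(a)\le Q_j(a)+C.$$
Also $Q_j(a^j)\le Q_j(0)=0$ and $e^v\le2\ell(v)+2$. These facts prove (i). In particular $a^j$ is interior to $\mathcal A$, and $\nabla Q_j(a^j)=0$.

For (ii), write $Q_j=q+\operatorname{pen}$. For a unit vector $v=(v_0,v_1)$, put $\mu=v^\top\nabla^2Q_j(a^j)v$. We first show that $\mu\gtrsim1$. Direct differentiation gives
$$v^\top\nabla^2q(a)v=\big\langle\tilde E_g\{H_j\,(e^T)''(\eta_a)(v_0-v_1x)^2\}-E_g\{H_jT''(\eta_a)(v_0-v_1x)^2\}\big\rangle,$$
and both contributions are nonnegative.

*Case $\tau_0\le L^4$.* By (6), at least half of the genes have $|x_g|\le C$. For these genes, on $|\tilde\varepsilon|\le1$, both $H_j$ and $(e^T)''(\eta_a)$ are at least $c$. Conditionally on this event, $x$ has bounded mean and variance at least $c/\tau_0^2$. Thus $\mu\ge c/\tau_0^2\gtrsim1$.

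*Case $\tau_0>L^4$.* On $|x|\le L^3$ we have $|\eta_a|\le C/L$. So the Hessians of $q$ at all points of $\mathcal A$ agree within a factor of two, up to neg. Write $\nabla q(a^j)-\nabla q(0)=\Sigma a^j$, where $\Sigma$ is the average Hessian along the segment from $0$ to $a^j$. The Cauchy–Schwarz inequality gives $|v^\top\Sigma a^j|\lesssim\sqrt\mu+\mathrm{neg}$.

In each coordinate, the absolute first derivative of pen is at most its second derivative. Hence $|v^\top\nabla\operatorname{pen}(a^j)|\lesssim\sqrt\mu$, again by Cauchy–Schwarz. Since $\nabla Q_j(a^j)=0$, it follows that $|v^\top\nabla q(0)|\lesssim\sqrt\mu+\mathrm{neg}$.

In this case $|\partial_xH_j|\le3/L$, so (6) and (7) give
$$v^\top\nabla q(0)=-v_1\Big\langle\int H_j(\theta_g+z)\Lambda(z)\,dz\Big\rangle+O(1/L).$$
The average on the right is at least $c$. Therefore $|v_1|\le L^C\sqrt\mu+O(1/L)$. In addition,
$$c|v_0|-C|v_1|\le\big\langle\tilde E_g\{H_j|v_0-v_1x|;\ |x|\le L^3\}\big\rangle\le\sqrt{2\mu}.$$
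As $|v|=1$, these two inequalities force $\mu\gtrsim1$.

By Lemma 2(i), part (i) and (F2), the third derivatives of $Q_j$ are $\lesssim1$ within $L^{-4}$ of $a^j$. The Hessian bound therefore persists on a ball of radius $L^{-C}$. The bound outside the ball follows by convexity. ∎

**Lemma 5.** *There is a constant $c_1>0$ such that*
$$\sum_{j=0}^J\langle\rho(\theta_g;\varphi_j,\psi_{a^j})\rangle\le-\max\Big\{S^*,\frac{c_1}{L^2\tau_0^2}\Big\}+\frac{L^{C+p}G^{-\gamma}}{\tau_0^2}.$$

[*Proof*] The first step is the "be the leader" argument of online learning (Kalai and Vempala 2005). For $j\ge1$, the optimality of $a^{j-1}$ gives
$$Q_j(a^j)\ge Q_{j-1}(a^{j-1})+\tau_0^2\langle\rho(\theta_g;\varphi_j,\psi_{a^j})\rangle .$$
Summing, and using $\operatorname{pen}\ge0$, we see that the left side of the lemma is at most $Q_J(a)/\tau_0^2$ for every $a\in\mathcal A$.

Next we remove the cap. Since $\min(\eta,m)\le T(\eta)\le\eta$ and $\ell'\ge-1$,
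$$\ell(\varepsilon+T(\eta))\le\ell(\varepsilon+\eta)+(\eta-m)_+1\{\varepsilon<-m\}.$$
Here $b\,(\eta_a-m)_+\le b\eta_a^2\lesssim\tau_0^{-2}$, and $P(\varepsilon<-m)\le CM^{-s}\le CL^pG^{-\gamma}$. Therefore
$$Q_J(a)\le\tau_0^2\langle\rho(\theta_g;b,\eta_a)\rangle+\operatorname{pen}(a)+L^{C+p}G^{-\gamma}. \tag{12}$$
We apply (12) to two choices of $a$. Put $\omega=1-b$. Then $|\partial_x\log\omega|\le1/L$, and $\omega\le G^{-2}$ on $|x|\le L^2$.

*First choice.* Take $a=(0,a_1)$ with $0<a_1\le L^{-2}$. We have
$$\partial_x(xb)\ge1-G^{-2}-2|x|/L,\qquad bx^2e^{|x|/L^2}\le CL^2|x|.$$
By (6) and (7),
$$\tau_0^2\langle\rho(\theta_g;b,\eta_a)\rangle\le CL^2a_1^2-\kappa a_1/2 .$$
Taking $a_1$ to be a small multiple of $L^{-2}$ makes this at most $-c_1/L^2$. This proves the lemma when $S^*\le c_1/(L^2\tau_0^2)$. By Lemma 1, we may now assume $\alpha^*\tau_0^2\ge c/L^2$.

*Second choice.* Take $a=(\tau_0S^*,\alpha^*\tau_0^2)$. Then $\eta=\eta_a$ is the oracle correction, so $\langle\rho(\theta_g;1,\eta)\rangle=-S^*$.

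The mean absolute deviation of the $W_g$ has variance at most $C/G$, by the Efron–Stein inequality. Lemma 1 and the choice of $C_1$ then give
$$\tau_0\le\max\{1,(d+2E|\varepsilon|)/C_1\}+CG^{-1/2}\le(\alpha^*)^{-1/2}+CG^{-1/2}.$$
Thus $a$ lies within $CG^{-1/2}$ of $\mathcal A_0$, and $\operatorname{pen}(a)\lesssim G^{-2}$.

Since $\rho(\theta_g;b,\eta)=\rho(\theta_g;1,\eta)-\rho(\theta_g;\omega,\eta)$, it remains to bound the last term from below. Write $\eta(w)=-\alpha^*(w-\xi_0-S^*/\alpha^*)$, where $0\le S^*/\alpha^*\le\kappa$. Let $\omega_g$ be the value of $\omega$ at $w=\theta_g$. The bound on $\partial_x\log\omega$ gives
$$\Big|\int(\omega\eta)'(\theta_g+v)\Lambda(v)\,dv\Big|\le C\omega_g\alpha^*(1+|x_g|/L). \tag{13}$$

If $|x_g|\le L^2$, then (13) is $\lesssim G^{-2}/\tau_0^2$. If $|x_g|>L^2$, put $z=\alpha^*\tau_0|x_g|$, so that $z\ge c/\tau_0$. Restricting to $|\tilde\varepsilon|\le1$ gives
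$$\tilde E_g\{\omega\ell(\eta)\}\ge c\,\omega_g\min(z^2,z)\ge c\,\omega_g\alpha^*|x_g|,$$
which exceeds (13). By (7), $\rho(\theta_g;\omega,\eta)\ge-L^CG^{-2}/\tau_0^2$ for every $g$. Together with (12), this proves the lemma. ∎

Put $v_j=U_j(a^j)^{2-s}/G$, so that $c/G\le v_j\le L^{-p}$. Call gene $g$ *near* if $|x_g|\le L^4$, and *far* otherwise. We now write $\hat a^j_{-g}$ for the minimizer of (3).

**Lemma 6.** *For $p$ large enough, there are an event $\mathcal E$ with $P(\mathcal E^c)=\mathrm{neg}$ and random vectors $Y_j$ with $E(Y_j1_{\mathcal E})=\mathrm{neg}$ such that, on $\mathcal E$, for every $j$ and every near gene $g$,*
$$\hat a^j_{-g}\in\mathcal B_j,\qquad|Y_j|\lesssim\sqrt{v_j},\qquad\big|(\hat a^j_{-g}-a^j,\ \zeta_{-g})-Y_j\big|\lesssim v_j .$$

[*Proof*] Let $\hat Q_j(a,\zeta)$ be the criterion (3) averaged over all $G$ genes in the frame $\zeta$. Its expectation is $Q_j(a,\zeta)$. Let $\mathcal E$ be the event on which $\max_g|\varepsilon_g|\le L^2$, $|\hat\zeta|\le L^4G^{-1/2}$, and
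$$|\partial(\hat Q_j-Q_j)(a,\zeta)|\le L^C\{U_j(a)^{2-s}A_j(a)/G\}^{1/2} \tag{14}$$
for all $j,a,\zeta$ and all derivatives of order at most three.

The first condition fails with probability neg, by the exponential tails. Given the first, the second follows from the bounded differences inequality with differences $CL^2/G$. The conditioning changes $E\hat\zeta$ only by neg.

At a fixed point, (14) follows from Lemma 3(i) and Bernstein's inequality, with failure probability $O(e^{-L^2})$. A union bound extends it to a grid of mesh $G^{-5}$. It then extends to all points by (F2), because the derivatives of $\hat Q_j-Q_j$ up to order four are $\lesssim G$. Thus $P(\mathcal E^c)=\mathrm{neg}$.

Work on $\mathcal E$, and let $g$ be near. Then $|W_g-\hat\xi|\le2L^4\tau_0$, so $|\zeta_{-g}-\hat\zeta|\lesssim1/G$. By Lemma 3(i), deleting gene $g$ changes $\hat Q_j$ and its derivatives by $\lesssim U_j(a)/G$.

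Combine these bounds with (14) and Lemma 2(i). The criterion (3) then differs from $Q_j(a)$ by $\lesssim L^{-p/2}A_j(a)$. By Lemma 4(i), the quantity $z=Q_j(\hat a^j_{-g})-Q_j(a^j)$ satisfies $z\lesssim L^{-p/2}(1+z)$. For large $p$, Lemma 4(ii) therefore gives $\hat a^j_{-g}\in\mathcal B_j$.

On $\mathcal B_j$, the right side of (14) is $\lesssim\sqrt{v_j}$. So, for large $p$, the Hessian of (3) on $\mathcal B_j$ has smallest eigenvalue $\gtrsim1$. The gradient of (3) at $a^j$ is $\lesssim\sqrt{v_j}$. Hence $|\hat a^j_{-g}-a^j|\lesssim\sqrt{v_j}$.

The gradient of (3) vanishes at $\hat a^j_{-g}$. Expanding it about $(a^j,0)$ gives
$$\big|\nabla_a\hat Q_j(a^j,0)+Q_{aa}(\hat a^j_{-g}-a^j)+Q_{a\zeta}\hat\zeta\big|\lesssim v_j,$$
where $Q_{aa}$ and $Q_{a\zeta}$ are the second derivatives of $Q_j$ at $(a^j,0)$. Take
$$Y_j=\big(-Q_{aa}^{-1}\{\nabla_a\hat Q_j(a^j,0)+Q_{a\zeta}\hat\zeta\},\ \hat\zeta\big).$$
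This vector has mean zero and second moment $\lesssim1$. By Cauchy–Schwarz, $E(Y_j1_{\mathcal E})=\mathrm{neg}$. ∎

**Proof of Theorem 1.** The weights and lines used for gene $g$ are independent of $W_g$. Since $\ell$ is convex and $\sum_j\varphi_j\le1$,
$$-S(\theta,\hat\delta)\le\sum_{j=0}^J\langle E\,r_{gj}\rangle,\qquad r_{gj}=\rho(\theta_g;\varphi_j,\psi_{\hat a^j_{-g}}-\chi_j), \tag{15}$$
where $r_{gj}$ is computed in the frame $(\xi_{-g},\tau_{-g})$ that omits gene $g$. Note that $\tau_{-g}^2\chi_j\le L^{-p/2}\le1$.

[*The event $\mathcal E^c$*] We have
$$d\le\frac2G\sum_i|\theta_i-\xi_{-g}|\le2\{C_1\tau_{-g}+|\theta_g-\xi_{-g}|+\langle|\varepsilon_i|\rangle\}.$$
By (6) and Lemma 2(ii), $|r_{gj}|\le CG^2(1+\langle|\varepsilon_i|\rangle)^2/\tau_0^2$. So $\mathcal E^c$ contributes $\mathrm{neg}/\tau_0^2$ to (15).

[*Far genes*] On $\mathcal E$ we have $\tau_{-g}\le3\hat\tau\le4\tau_0$. For a far gene, $|W_g-\xi_{-g}|\ge|W_g-\hat\xi|$ implies $|\theta_g-\xi_{-g}|\ge L^4\tau_0/2$. By Lemma 2(ii), far genes contribute $\mathrm{neg}/\tau_0^2$ both to (15) and to the sum in Lemma 5.

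[*Near genes*] At $(a,\zeta)=(a^j,0)$, define
$$\rho_{gj}=\rho(\theta_g;\varphi_j,\psi_{a^j}),\qquad P_{gj}=E_g\varphi_j+\tilde E_g\varphi_j,\qquad N_{gj}=\tilde E_g(\varphi_ju_{a^j}).$$
Expand $\rho(\theta_g;\varphi_j,\psi_a)$ to second order in $(a,\zeta)$ about this point. By Lemma 6, the increment has expectation $\lesssim v_j$ on $\mathcal E$, and its squared length is also $\lesssim v_j$. By Lemma 2(i) and (F2), the derivatives are $\lesssim(P_{gj}+N_{gj}+\mathrm{neg})/\tau_0^2$.

On $\mathcal E$, $\chi_j$ is within a constant factor of $L^{p/2}v_j/\tau_0^2$. Applying (9) and (F2), we obtain
$$E(r_{gj}1_{\mathcal E})\le\rho_{gj}+\frac{v_j}{\tau_0^2}\Big\{L^C(P_{gj}+N_{gj})-cL^{p/2}N_{gj}+CL^{p/2}P_{gj}\Big\}+\frac{\mathrm{neg}}{\tau_0^2}.$$
For large $p$, the total coefficient of $N_{gj}$ is negative, so these terms may be dropped. By Lemmas 3(ii) and 4(i),
$$v_j\langle P_{gj}\rangle\lesssim\frac{U_j(a^j)^{2-2s}}G\le\frac{M^{2-2s}}G\le G^{-\gamma}.$$
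Summing over $j$ and using Lemma 5, we find
$$S(\theta,\hat\delta)\ge\max\Big\{S^*,\frac{c_1}{L^2\tau_0^2}\Big\}-\frac{L^{C+p}G^{-\gamma}}{\tau_0^2}\ge\big(1-c_1^{-1}L^{C+p+2}G^{-\gamma}\big)S^*.$$
Here $G_0$ is taken large enough that the last factor is at least $1/2$.

[*The case $4\le G<G_0$*] This step follows the expansion of Stein (1956) and Brown (1966). Let $B_G\ge1$ and $\varrho^2=B_G+\sum_i(\theta_i-\bar\theta)^2$. At $W=\theta+v$, the derivatives of order $i\le2$ of (5) are at most $C(1+|v|)^{i+1}\varrho^{-i-1}$ in absolute value.

The expectation $E\{(1-e^{\varepsilon_g})\varepsilon_i\}$ equals $-\kappa$ if $i=g$, and zero otherwise. Hence
$$\begin{aligned}G\,S(\theta,\hat\delta)&=\sum_gE\{(1-e^{\varepsilon_g})\psi_g-e^{\varepsilon_g}\ell(\psi_g)\}\\&=-\kappa\sum_g\partial_g\psi_g(\theta)-\frac12\sum_g\psi_g(\theta)^2+O(\varrho^{-3})\\&\ge\frac{\kappa^2(G-3)^2}{2\varrho^2}-\frac C{\varrho^3}.\end{aligned}$$
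For large $B_G$ this is at least $c/\varrho^2$. Lemma 1 gives $S^*\le C/(1+d^2)$, while $\varrho^2\le B_G+G^2d^2$. Thus $S(\theta,\hat\delta)\ge cS^*$ for these finitely many $G$. Enlarging the constant $C$ in the theorem completes the proof. ∎

## APPENDIX 3: THE PROOF OF THEOREM 2

We use the link between Bayes risk and Fisher information that underlies Brown (1971), with priors that are nearly extremal in Hardy's inequality. Here $G$ is fixed.

Let $\pi$ be a positive density on $\mathbb R^G$ whose logarithm has bounded first and second derivatives. Put $I(\pi)=\int|\nabla\log\pi|^2\pi$ and $\pi_z(\theta)=z^{-G}\pi(\theta/z)$. Define
$$q(w)=E\pi_z(w-\varepsilon),\qquad q_g(w)=E\{e^{\varepsilon_g}\pi_z(w-\varepsilon)\},$$
where $\varepsilon$ now denotes the vector of errors.

The Bayes correction for gene $g$ is $\log(q/q_g)$, and its Bayes saving is $\int q\,\ell\{\log(q_g/q)\}$. As $z\to\infty$, Taylor expansion gives, uniformly in $w$,
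$$q(w)=\pi_z(w)\{1+O(z^{-1})\},\qquad\log\frac{q_g(w)}{q(w)}=-\frac\kappa z(\partial_g\log\pi)(w/z)+O(z^{-2}).$$
Thus every estimator satisfies
$$Gz^2\int S(z\theta,\delta)\pi(\theta)\,d\theta\le\kappa^2I(\pi)/2+o(1). \tag{16}$$

Let $r^2=\sum_g(\theta_g-\bar\theta)^2$. The saving of (2) equals $\alpha\kappa(1-1/G)-\langle Ee^{\varepsilon_g}\ell(\psi_g)\rangle$. For $r>0$, evaluate it at the parameter $z\theta$ with $\alpha=(G-1)\kappa/(z^2r^2)$. This gives
$$\liminf_{z\to\infty}Gz^2S_{TW}(z\theta)\ge\frac{\kappa^2(G-1)^2}{2r^2}.$$
If $e(\delta)>0$, then (16) and Fatou's lemma yield
$$e(\delta)\,(G-1)^2\int r^{-2}\pi\le I(\pi). \tag{17}$$

The quantity $r$ is a radius in dimension $G-1$. For $G\le3$ the integral in (17) is infinite, a contradiction. As the gene-specific estimator has efficiency zero, $e_2=e_3=0$.

For $G\ge4$, take
$$\pi(\theta)\propto(1+r^2)^{-(G-3)/2}\exp\{-\epsilon(1+r^2)^{1/2}-\epsilon'(1+\bar\theta^2)^{1/2}\}.$$
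The contribution of $\bar\theta$ to $I(\pi)$ vanishes as $\epsilon'\to0$. Apart from a common normalizing factor, polar coordinates then give
$$\int r^{-2}\pi=\log(1/\epsilon)+O(1),\qquad I(\pi)=(G-3)^2\log(1/\epsilon)+O(1).$$
Letting $\epsilon\to0$ in (17) proves the theorem. ∎

## APPENDIX 4: THE PROOF OF THEOREM 3

Here $s=k/t<1$. We may assume $\Delta=\Delta(\delta)\le1$, so that $R(\theta,\delta)\le R_0+1$ for all $\theta$. At $\theta=0$, the estimator (1) with $\alpha=1$ has risk $GK(1/G)-K'(0)=O(1/G)$. Hence
$$R(0,\delta)\le\Delta+O(1/G). \tag{18}$$
For $z>0$, direct integration gives
$$\int\frac{f(w+z)^2}{f(w)}\,dw=e^{2sz}(2e^{z/t}-1)^{-k}\le e^{sz}. \tag{19}$$
We also use the fact that a chi-squared divergence of at most one implies a total variation distance of at most $1/2$.

[*Proof of (i)*] Define $z$ by $e^z=C_2G^{1/(2-s)}$, where $C_2$ is a large constant. Let the $\theta_g$ independently equal $-z$ with probability $q=e^{-sz/2}/(2\sqrt G)$, and $0$ otherwise.

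Compare the law of $(W_i)_{i\ne g}$ under this prior with its law at $\theta=0$. By (19), the chi-squared divergence is at most $\{1+1/(4G)\}^G-1<1$.

Fix $W_g=w$ in the interval $I=[-z-1,-z]$. Let $F_{0g}(w)$ be the probability that $\log\delta_g\le-1$ when the other genes have $\theta_i=0$. Let $F_{1g}(w)$ be the probability that $\log\delta_g>-1$ when they follow the prior. Then $F_{0g}+F_{1g}\ge1/2$. Put $F_i=\langle\int_IF_{ig}\rangle$ for $i=0,1$.

If $\theta_g=-z$, the density of $W_g$ on $I$ is at least $c$. The bound on the Bayes risk therefore gives
$$c\,q\,\ell(z-1)F_1\le R_0+1 .$$
Since $qe^z=C_2^{1-s/2}/2$, a large $C_2$ forces $F_1\le1/4$, and hence $F_0\ge1/4$.

At $\theta=0$, the density of $W_g$ on $I$ is at least $ce^{-sz}$. Thus
$$R(0,\delta)\ge c\,e^{-sz}\ell(-1)F_0\ge cG^{-\gamma}.$$
As $\gamma<1$, (18) proves (i).

[*Proof of (ii)*] Let $\hat\alpha$ be the data-driven parameter. Put $\alpha_1=(1+s)/2$ and $z=(\log G)/s$. Choose one gene uniformly at random and give it $\theta_g=-z$, leaving all others at zero. By (19), the chi-squared divergence of this mixture from the law at $\theta=0$ is at most $e^{sz}/G=1$.

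Under the mixture, the errors $\varepsilon_g$ of the chosen gene and $\bar\varepsilon$ are at most $\sqrt z$ in absolute value with probability tending to one. If in addition $\hat\alpha>\alpha_1$, then (2) shows that this gene contributes at least
$$G^{-1}\ell\{\alpha_1z-O(\sqrt z)\}$$
to the average loss. This tends to infinity because $\alpha_1>s$. Since the risk is at most $R_0+1$, the probability that $\hat\alpha>\alpha_1$ tends to zero under the mixture. At $\theta=0$, therefore, $P(\hat\alpha\le\alpha_1)\ge1/2-o(1)$.

On that event, Jensen's inequality bounds the average loss below by
$$\ell\Big\{-(1-\alpha_1)\min_{v}\langle|\varepsilon_g-v|\rangle\Big\}.$$
This exceeds a positive constant with probability tending to one. Hence $R(0,\delta)\ge c$, and (18) proves (ii). ∎
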